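# Depth-Optimized Convexity Cuts with Near-Optimal Strengthening

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers how to choose the admissible set of a $k$-row convexity cut together with the coefficients of its integer nonbasic variables. We allow every valid strengthening, and every admissible set that contains a given symmetric convex body centered at the fractional point. Let $\mu$ bound the covering radius of that body. We show that, up to a factor $1-\varepsilon$ in every coefficient, all of these cuts are dominated by a finite list of cut-generating functions that does not depend on the tableau columns. Some restriction of this kind on the admissible sets is necessary. For fixed $k$ and $\varepsilon\le 1/4$, the logarithm of the length of our list is optimal in the worst case, up to powers of $\log\mu$. For a rational tableau with $n$ columns and a polyhedral body, we then give one linear program with $n+(k\mu/\varepsilon)^{O(k)}$ variables. Its solution yields a valid cut at least $1-\varepsilon$ times as deep as all of these cuts, in the 1- or $\infty$-norm. We conclude by showing that the exact problem is NP-hard for two rows, and that the exponent $O(k)$ is optimal under the Exponential Time Hypothesis.

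## 1 Introduction

This paper is about two decisions that go into a *convexity* or *intersection* cut [3, 28]: which convex set to use, and how to lower the coefficients of the nonbasic variables that are integer. Eckstein and Nediak [12] made the first decision by linear programming, maximizing the depth of the cut. They then applied the strengthening formula of Balas and Jeroslow [4]. They left open how to strengthen optimally, and how to merge that step with depth optimization.

Later work on multi-row cuts [1, 11] shows why this is delicate. The Balas–Jeroslow formula is optimal only for sets with a covering property [6]. Other sets have many incomparable strengthenings [7].

Our setting is $k$ rows of a simplex tableau, without the bounds on the basic variables:

$$
\begin{aligned}
&x=f+\sum_{j\in J}s_jr^j\in\mathbb Z^k, &&(1)\\
&s_j\ge 0\ \ (j\in J),\qquad s_j\in\mathbb Z\ \ (j\in I). &&(2)
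\end{aligned}
$$

Here $f\notin\mathbb Z^k$ and $I\subseteq J$. This is Gomory's corner relaxation [17]. His algorithm for the pure integer case works in a group whose order can be as large as the determinant of the basis. Gomory and Johnson [18, 21] removed the determinant by passing to subadditive functions on the torus, but then there are infinitely many functions to choose from.

Existing selection methods either restrict the choice or give no polynomial bound. Two-row cuts can be separated when $I=\emptyset$ [25]. For one row, linear programming can search among functions interpolated from a cyclic group [10, 14]. The general separator of [26] solves mixed integer programs as subproblems.

There are also approximation theorems. Continuous minimal one-row functions can be approximated uniformly by piecewise linear extreme functions [8]. A uniform error, however, says nothing about the ratio of two small coefficients, and such ratios determine the relative strength of cuts [16]. Multiplicative guarantees are known for infinite families of sets when $I=\emptyset$ [2, 5].

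We fix a symmetric convex body $W$ of covering radius at most $\mu$, and consider all valid strengthenings of all convexity cuts whose admissible set contains $f+W$. We call these cuts *$W$-stable*. The strengthened variable-pair cuts of [12] are stable with $\mu=10$. Our two main results are as follows.

- **Finitely many functions suffice** (Theorem 4.2). There is a finite list of cut-generating functions, independent of the columns, that dominates every $W$-stable cut up to a factor $1-\varepsilon$ in each coefficient.
- **One linear program makes both decisions** (Theorem 4.6). For rational data and polyhedral $W$, a valid cut at least $1-\varepsilon$ times as deep as every $W$-stable cut can be found in time $(k\mu/\varepsilon)^{O(k)}$ times a polynomial in the input length. The degree of the polynomial does not depend on $k$.

When the continuous columns positively span $\mathbb R^k$, the second result competes with *all* valid inequalities for (1)–(2), with $\mu$ replaced by a condition number (Corollary 4.7). To our knowledge, neither result was known.

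Section 2 defines stable cuts. Section 3 proves the fact on which both results rest: a uniform error in a subadditive function costs only a small factor in the cut, whatever the number of columns. Section 4 passes to a finite group and derives the list, the linear program, and a strengthening formula. Finally, Section 5 gives lower bounds on the length of the list and on the running time.

## 2 Strengthened convexity cuts and stability

Let $T_j=\mathbb Z_+$ for $j\in I$ and $T_j=\mathbb R_+$ otherwise. Let $\Sigma$ be the set of finitely supported $s$ with $s_j\in T_j$ for all $j$, and write $Rs=\sum_j s_jr^j$. A *cut* is a vector $\alpha\in\mathbb R_+^J$ such that $\alpha^\top s\ge1$ whenever $s\in\Sigma$ and $f+Rs\in\mathbb Z^k$. For a finite, rational, feasible system, every valid inequality that cuts off $s=0$ has this form after scaling.

We say that $\alpha'$ *$\lambda$-dominates* $\alpha$ if $\lambda\alpha'\le\alpha$. When $J$ is finite, the *depth* of $\alpha$ in a norm $\nu$ is the distance from $0$ to the hyperplane $\alpha^\top s=1$. It equals $1/\nu^\circ(\alpha)$, where $\nu^\circ$ is the dual norm [12].

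We allow $J$ to be infinite. The *universal tableau* contains each $r\in\mathbb R^k$ once as a continuous column and once as an integer column. A cut for it is a *cut-generating pair* $(\psi,\pi)$. Such a pair gives a cut for every tableau with the same $f$, with coefficients $\psi(r^j)$ for $j\notin I$ and $\pi(r^j)$ for $j\in I$.

A closed convex set $X$ is *admissible* if its interior contains $f$ and no integer point. Let $\psi$ be the gauge of $X-f$. The convexity cut from $X$ has coefficients $\psi(r^j)$. We call $\alpha\ge0$ a *strengthened cut from $X$* if $\alpha_j\ge\psi(r^j)$ for $j\notin I$ and

$$\sum_{j\in I}\alpha_js_j+\psi\Big(x-f-\sum_{j\in I}s_jr^j\Big)\ge1\qquad\forall\,x\in\mathbb Z^k,\ s\in\Sigma. \tag{3}$$

Condition (3) says that the integer coefficients are valid no matter which continuous columns are priced by $\psi$. It covers sequential and simultaneous lifting. It also covers the Balas–Jeroslow choice $\alpha_j=\inf_{z\in\mathbb Z^k}\psi(r^j+z)$.

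Now fix a convex body $W=-W$ such that $f+W$ is admissible. Let $|\cdot|$ be the norm with unit ball $W$, and define

$$\|u\|=\min_{z\in\mathbb Z^k}|u-z|.$$

Let $\mu$ be an upper bound on the *covering radius* $\max_u\|u\|$. Then $\mu\ge\|f\|\ge1$. By scaling, every point is within $\mu/\ell$ of the grid $\ell^{-1}\mathbb Z^k$, for each positive integer $\ell$. For the box $W=[-\rho,\rho]^k$ we may take $\mu=1/(2\rho)$.

We say that $\alpha\ge0$ is *$W$-stable* if

$$\alpha^\top s+\|f+Rs\|\ge1\qquad\forall\,s\in\Sigma. \tag{4}$$

A stable vector is a cut. It remains stable if its entries increase or $W$ shrinks.

**Proposition 2.1.** *A vector $\alpha\ge0$ is $W$-stable if and only if it is a strengthened cut from an admissible set containing $f+W$.*

*Proof.* Suppose that $X\supseteq f+W$ and that $\alpha$ is a strengthened cut from $X$. Then $\psi\le|\cdot|$. Given $s\in\Sigma$, let $x$ be an integer point nearest to $f+Rs$. By sublinearity,

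$$\psi\Big(x-f-\sum_{j\in I}s_jr^j\Big)\le\sum_{j\notin I}\alpha_js_j+|x-f-Rs|,$$

so (3) implies (4).

Conversely, let $\alpha$ be $W$-stable, and put

$$\psi(u)=\inf_{s\in\Sigma}\Big\{\sum_{j\notin I}\alpha_js_j+\Big|u-\sum_{j\notin I}s_jr^j\Big|\Big\}.$$

This function is sublinear, $0\le\psi\le|\cdot|$, and $\psi(r^j)\le\alpha_j$ for $j\notin I$. Condition (4) gives (3). Taking $s=0$ in (3) shows that $\{x:\psi(x-f)\le1\}$ is admissible, and this set contains $f+W$. □

**Example 2.2.** The sets to which [12] applies strengthening contain the unit square around $f$, because of the sign restrictions (55)–(58) of that paper. The two variables are chosen at distance more than $0.05$ from integrality. Hence every valid strengthening of every such cut is stable for $W=[-0.05,0.05]^2$, with $\mu=10$.

**Example 2.3.** Suppose that $\alpha\ge0$, and that $\alpha^\top s\ge1$ holds for all $s\in\Sigma$ that make the basic variables integral to within a tolerance $\rho$. Then $\alpha$ is stable for $[-\rho,\rho]^k$.

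**Example 2.4.** Let $X\subset\mathbb R^2$ be a maximal lattice-free triangle or quadrilateral, and suppose that $-\lambda(X-f)\subseteq X-f$ with $0<\lambda\le1$. Then $W=(X-f)\cap(f-X)$ contains $\lambda(X-f)$. The set $X$ contains a lattice triangle, so the integer translates of $2X$ cover the plane. We may therefore take $\mu=2/\lambda$.

**Remark 2.5.** In Example 2.2, the four translates tested in [12] already attain the Balas–Jeroslow infimum. To see this, let $X\supseteq[0,1]^2$ and $f\in(0,1)^2$. The infimum is at most 1. Suppose that $\psi(u)\le\lambda$ with $0<\lambda\le1$, and that $u_1\notin(-1,1)$. The point $p=f+u/\lambda\in X$ has $p_1\notin[0,1]$. Then $p_2\in[0,1]$, since otherwise a vertex of the square would be interior to $X$. So $(f_1,p_2)\in X$, and moving $u_1$ toward zero preserves $\psi(u)\le\lambda$. The same holds for $u_2$.

Any further gain must therefore come from other solutions of (3), or from choosing $X$ with the strengthening in view.

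## 3 An equivalent description: subadditive functions

We call $\Phi:\mathbb R^k\to\mathbb R_+$ a *certificate* if it is $\mathbb Z^k$-periodic and subadditive, $\Phi(0)=0$, and

$$\Phi(u)\ge1-\|f+u\|\qquad\forall\,u\in\mathbb R^k.$$

The next proposition is the usual subadditive description of cuts [18, 21], adapted to stability.

**Proposition 3.1.** *A vector $\alpha\ge0$ is $W$-stable if and only if some certificate satisfies*

$$\Phi(tr^j)\le t\alpha_j\qquad\forall\,j\in J,\ t\in T_j. \tag{5}$$

*The certificate may be chosen with $\Phi\le\|\cdot\|$.*

*Proof.* If (5) holds, then $\alpha^\top s\ge\Phi(Rs)\ge1-\|f+Rs\|$ for all $s\in\Sigma$.

For the converse, put $\Phi(u)=\inf_{s\in\Sigma}\{\alpha^\top s+\|u-Rs\|\}$. This function is periodic and subadditive, satisfies (5), and lies between $0$ and $\|\cdot\|$. By (4) and the triangle inequality,

$$\alpha^\top s+\|u-Rs\|\ge\alpha^\top s+\|f+Rs\|-\|f+u\|\ge1-\|f+u\|.$$

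So $\Phi$ is a certificate. □

In particular, every minimal Gomory–Johnson function with a Lipschitz constant $1/\rho$ in the $\infty$-norm gives cuts that are stable for $[-\rho,\rho]^k$.

If (5) holds only up to an additive error, the first part of this proof pays the error once for each nonzero component of $s$. The following lemma limits the number of payments. Its exchange step comes from Eisenbrand and Shmonin [13], and approximate representations with few columns are also studied in [24]. What matters here is that the cost does not increase and that the bound involves none of the columns.

**Lemma 3.2.** *Let $\alpha\ge0$, $s\in\Sigma$, and let $M\ge k$ be an integer. Then there exists $s'\in\Sigma$ with at most $M$ nonzero components such that*

$$\alpha^\top s'\le\alpha^\top s,\qquad\|Rs'-Rs\|\le6k\mu\,2^{-M/k}.$$

*Proof.* Suppose that $s$ has $N>M$ nonzero components. Let $\ell=\lceil2^{N/k}\rceil-1$, so that $\ell^k<2^N$ and $\ell\ge2^{N/k-1}$.

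For each subset $A$ of the support, assign to $\sum_{j\in A}s_jr^j$ a nearest point of $\ell^{-1}\mathbb Z^k/\mathbb Z^k$. Two different subsets receive the same point. After deleting their common elements, we have disjoint sets $A$ and $B$, not both empty, with

$$\Big\|\sum_{j\in A}s_jr^j-\sum_{j\in B}s_jr^j\Big\|\le\frac{2\mu}{\ell}\le4\mu\,2^{-N/k}.$$

Name them so that $B\ne\emptyset$ and $\sum_{j\in A}\alpha_js_j\le\sum_{j\in B}\alpha_js_j$. This is possible because $\alpha\ge0$.

Now double $s_j$ for $j\in A$, and set $s_j=0$ for $j\in B$. The new vector is in $\Sigma$, has smaller support, and costs no more. The point $Rs$ moves by at most $4\mu2^{-N/k}$ in $\|\cdot\|$.

Repeat until at most $M$ nonzero components remain. Each value of $N$ occurs at most once, so the total movement is at most

$$\sum_{N>M}4\mu\,2^{-N/k}=\frac{4\mu\,2^{-M/k}}{2^{1/k}-1}\le\frac{4k\mu}{\ln2}\,2^{-M/k}\le6k\mu\,2^{-M/k}.\qquad\square$$

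From now on we fix $\varepsilon\in(0,1/2]$ and set

$$M=\Big\lceil k\log_2\frac{24k\mu}{\varepsilon}\Big\rceil,\qquad\theta=\frac{\varepsilon}{4M},\qquad q=\Big\lceil\frac{\mu}{\theta}\Big\rceil=O\Big(\frac{k\mu}{\varepsilon}\log\frac{k\mu}{\varepsilon}\Big). \tag{6}$$

**Theorem 3.3.** *Let $\alpha\ge0$, and let $\Phi$ be a certificate such that*

$$\Phi(tr^j)\le t\alpha_j+3\theta\qquad\forall\,j\in J,\ t\in T_j. \tag{7}$$

*Then $\alpha/(1-\varepsilon)$ is $(1-\varepsilon)W$-stable. In particular, it is a cut.*

*Proof.* Given $s\in\Sigma$, take $s'$ from Lemma 3.2. By (6), $\|Rs'-Rs\|\le\varepsilon/4$. Subadditivity and (7) give

$$1-\|f+Rs\|-\frac\varepsilon4\le1-\|f+Rs'\|\le\Phi(Rs')\le\alpha^\top s'+3M\theta\le\alpha^\top s+\frac{3\varepsilon}4.$$

Thus $\alpha^\top s+\|f+Rs\|\ge1-\varepsilon$. Divide by $1-\varepsilon$. □

Note that (7) is required for every multiple $t$. A small coefficient is thus determined by values of $\Phi$ at distant multiples of its column, where an additive error is harmless. The same device appears in the escape norms used for Hilbert's fifth problem [27].

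## 4 Reduction to a finite group

Let $G=q^{-1}\mathbb Z^k/\mathbb Z^k$. This group has $q^k$ elements, and every point is within $\theta$ of one of them. Let $V$ be the polytope of functions $v:G\to\mathbb R_+$ satisfying

$$
\begin{aligned}
&v(0)=0,\qquad v(g+h)\le v(g)+v(h) &&\forall\,g,h\in G, &&(8)\\
&1-\|f+g\|\le v(g)\le\|g\|+\theta &&\forall\,g\in G. &&(9)
\end{aligned}
$$

Let $V_\theta$ consist of the members of $V$ whose values are integer multiples of $\theta$. We say that $\alpha\ge0$ is *linked* to $v$ if

$$v(g)\le t\alpha_j+2\theta\qquad\text{whenever } j\in J,\ t\in T_j,\ g\in G,\ \|tr^j-g\|\le\theta. \tag{10}$$

**Proposition 4.1.** *Every $W$-stable cut is linked to a member of $V_\theta$. Conversely, if $\alpha\ge0$ is linked to a member of $V$, then $\alpha/(1-\varepsilon)$ is a $(1-\varepsilon)W$-stable cut.*

*Proof.* Let $\alpha$ be $W$-stable, and take $\Phi\le\|\cdot\|$ from Proposition 3.1. Put $v(g)=\theta\lceil\Phi(g)/\theta\rceil$. Rounding up preserves subadditivity, so $v\in V_\theta$. If $\|tr^j-g\|\le\theta$, then

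$$v(g)\le\Phi(g)+\theta\le\Phi(tr^j)+\|g-tr^j\|+\theta\le t\alpha_j+2\theta.$$

Now let $\alpha$ be linked to $v\in V$, and put

$$\Phi(u)=\min_{g\in G}\{v(g)+\|u-g\|\}.$$

By (8), this periodic function is subadditive and vanishes at $0$. By (9) and the triangle inequality, $\Phi(u)\ge1-\|f+u\|$. So $\Phi$ is a certificate.

Given $t\in T_j$, choose $g\in G$ within $\theta$ of $tr^j$. Then (10) gives $\Phi(tr^j)\le v(g)+\theta\le t\alpha_j+3\theta$, and Theorem 3.3 applies. □

### 4.1 A finite list of cut-generating pairs

For $v\in V$, define

$$\psi_v(r)=\frac1{1-\varepsilon}\sup\Big\{\frac{\max\{0,\,v(g)-2\theta\}}{t}\ :\ t>0,\ g\in G,\ \|tr-g\|\le\theta\Big\}. \tag{11}$$

Define $\pi_v(r)$ by the same formula with $t$ restricted to the positive integers.

**Theorem 4.2.** *The pairs $(\psi_v,\pi_v)$, $v\in V_\theta$, are cut-generating pairs, and there are at most $(q+2)^{q^k}$ of them. For every tableau with fractional point $f$, every $W$-stable cut is $(1-\varepsilon)$-dominated by the cut from one of these pairs.*

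*Proof.* By (9), each value of $v\in V_\theta$ is a multiple of $\theta$ in $[0,\mu+\theta]$. There are at most $q+2$ such multiples, which gives the count.

If $\|tr-g\|\le\theta$, then (9) gives $v(g)\le t|r|+2\theta$. Hence the suprema are finite, and (10) holds automatically for $t=0$. It follows that the coefficients $(1-\varepsilon)\psi_v(r^j)$ for $j\notin I$ and $(1-\varepsilon)\pi_v(r^j)$ for $j\in I$ form the smallest nonnegative vector linked to $v$.

The second part of Proposition 4.1, applied to the universal tableau, shows that $(\psi_v,\pi_v)$ is a cut-generating pair. The first part gives the domination. □

Applied to the universal tableau, the theorem says that every $W$-stable pair is dominated *pointwise*, up to the factor $1-\varepsilon$, by a member of the list. It also has a direct consequence for closures.

**Corollary 4.3.** *Let $J$ be finite. Let $P_W$ be the set of $s\ge0$ satisfying all $W$-stable cuts, and let $P$ be the polyhedron of $s\ge0$ satisfying the cuts of Theorem 4.2. Then $P$ contains every solution of (1)–(2), and for every $c\ge0$,*

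$$\inf_{s\in P}c^\top s\ \ge\ (1-\varepsilon)\inf_{s\in P_W}c^\top s.$$

*Proof.* The cuts are valid, and $s\in P$ implies $s/(1-\varepsilon)\in P_W$. □

The number of cuts defining $P$ depends neither on the number of columns nor on their denominators. The next corollary shows that stability is exactly the hypothesis needed for a finite list.

**Corollary 4.4.** *Let $\mathcal F$ be a family of cut-generating pairs for $f$. The following are equivalent:*

(a) *For each $\lambda\in(0,1)$, there is a finite set of cut-generating pairs such that every member of $\mathcal F$ is $\lambda$-dominated by one of them.*

(b) *For each $\lambda\in(0,1)$, there is a body $W$ such that $\alpha/\lambda$ is $W$-stable for all $\alpha\in\mathcal F$.*

*Proof.* If (b) holds, use it with $\sqrt\lambda$, and apply Theorem 4.2 with $1-\varepsilon\ge\sqrt\lambda$.

For the converse, note that any cut-generating pair $(\psi,\pi)$ is stable for $[-\rho,\rho]^k$, where

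$$\frac1\rho=\sum_{i=1}^k\max\{\psi(e_i),\psi(-e_i)\}.$$

Indeed, any $s\in\Sigma$ can be completed to a solution using the continuous columns $\pm e_i$, at a cost of at most $\|f+Rs\|$. Given the finite set in (a), take the smallest of these boxes. Each $\alpha/\lambda$ lies above a pair that is stable for it. □

Finally, one list serves all bodies with the same covering radius, provided that we may combine the rows.

**Corollary 4.5.** *For each $k$, $\mu$ and $\varepsilon$, there is a finite set of pairs of functions with the following property. Suppose that a cut is $W$-stable for some $W$ of covering radius at most $\mu$. Then it is $(1-\varepsilon)$-dominated by a valid cut obtained by applying one of these pairs to the tableau $(Uf,UR)$, for some unimodular matrix $U$.*

*Proof.* The lattice $\mathbb Z^k$ contains $k$ linearly independent vectors with $|\cdot|\le2\mu$ [23]. Hence it has a basis of vectors with $|\cdot|\le2k\mu$ [9, Chapter V, Lemma 8]. Let $U$ be the inverse of the basis matrix. Then $|u|\le2k^2\mu\max_i|(Uu)_i|$. So, for the tableau $(Uf,UR)$, the cut is stable for the box with $\rho=1/(2k^2\mu)$.

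Apply Theorem 4.2 to this box. The point $Uf$ affects only which functions $v$ belong to $V_\theta$, and they are always among the same $(q+2)^{q^k}$ candidates. □

### 4.2 Deepest cut generation via one linear program

We need not enumerate the list, because (8)–(10) are linear in $(\alpha,v)$. For given $j$ and $g$, only the smallest $t$ in (10) matters. Let

$$t_j(g)=\min\{t\in T_j:\|tr^j-g\|\le\theta\},$$

with $t_j(g)=\infty$ if no such $t$ exists. For a tableau with $n$ columns, we obtain the problem

$$
\begin{aligned}
\min_{\alpha,v}\quad&\nu^\circ(\alpha) &&(12)\\
\text{s.t.}\quad&v(g)\le t_j(g)\,\alpha_j+2\theta\qquad\forall\,j,g\text{ with }t_j(g)<\infty, &&(13)\\
&v\in V,\quad\alpha\ge0. &&(14)
\end{aligned}
$$

It has $n+q^k$ variables and $O(nq^k+q^{2k})$ constraints. It is a linear program when $\nu$ is the 1- or $\infty$-norm, after the usual reformulation of the objective. When $\nu$ is the 2-norm, it is a convex quadratic program.

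**Theorem 4.6.** *If $(\alpha,v)$ solves (12)–(14), then $\alpha/(1-\varepsilon)$ is a cut whose depth is at least $1-\varepsilon$ times that of every $W$-stable cut.*

*Suppose that $W$ is given by linear inequalities, that $W$, $\mu$, $\varepsilon$ and the tableau are rational with total encoding length $L$, and that $\nu$ is the 1-, 2- or $\infty$-norm. Then this cut can be computed in time $(k\mu/\varepsilon)^{O(k)}L^{O(1)}$.*

*Proof.* The vector with entries $|r^j|$ is $W$-stable, because $\|f\|\ge1$. By Proposition 4.1, the problem is therefore feasible. The same proposition shows that every $W$-stable cut is feasible together with some $v$, and that $\alpha/(1-\varepsilon)$ is a cut. This proves the first statement.

To write down the problem, we need the numbers $\|g\|$, $\|f+g\|$ and $t_j(g)$. For example, $t_j(g)$ is the minimum of $t$ subject to

$$tr^j-g-z\in\theta W,\qquad z\in\mathbb Z^k,\quad t\in T_j.$$

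Each of these numbers is the value of a rational mixed integer program with at most $k+1$ integer variables and at most one continuous variable. It therefore has polynomial encoding length.

We find it by binary search on the objective, eliminating the continuous variable in each feasibility test. Kannan's algorithm [22] decides integer feasibility in $d$ variables in time $d^{O(d)}$ times a polynomial in the input length. So each number costs $k^{O(k)}L^{O(1)}$, and there are $(n+2)q^k$ of them.

Linear and convex quadratic programs are solvable in polynomial time. The bound now follows from (6). □

For the variable pairs of Example 2.2, this is a fully polynomial approximation scheme for the joint problem posed in [12].

The objective (12) can also be replaced by $\alpha^\top\bar s$, for a given point $\bar s\ge0$. The resulting cut then separates $\bar s$ whenever some $W$-stable cut has value below $1-\varepsilon$ at $\bar s$.

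If the continuous columns can correct errors in every direction, deep cuts are automatically stable.

**Corollary 4.7.** *Let the tableau be rational and let $\nu$ be as in Theorem 4.6. Let $W_0=-W_0$ be a full-dimensional rational polytope, given by inequalities, with covering radius at most $\mu_0$. Suppose that each point of $W_0$ equals $Rs$ for some $s\ge0$ with $\nu(s)\le1$ and $s_j=0$ for $j\in I$. Let $D>0$ be a rational lower bound on the depth of some cut, such as a Gomory mixed-integer cut. Then a cut at least $1-\varepsilon$ times as deep as every cut for (1)–(2) can be found in time $(k\mu_0/(\varepsilon D))^{O(k)}L^{O(1)}$.*

*Proof.* Put $W=DW_0$ and $\mu=\mu_0/D$. Let $\alpha$ be a cut of depth at least $D$, and let $s\in\Sigma$. There is a vector $s''\ge0$, supported on the continuous columns, such that $s+s''$ solves (1)–(2) and $\nu(s'')\le D\|f+Rs\|$. Hence

$$1\le\alpha^\top s+\nu^\circ(\alpha)\,\nu(s'')\le\alpha^\top s+\|f+Rs\|.$$

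Thus $\alpha$ is $W$-stable, and Theorem 4.6 applies. □

### 4.3 Strengthening via rational offsets

The Balas–Jeroslow formula subtracts an integer vector from each column. The fill-in procedure of [18, 21] may also subtract a fractional vector, at a price. We now show that boundedly many such offsets, modulo $\mathbb Z^k$, recover all stable cuts up to a small factor.

Let $Q=\lceil2q^{k+1}/\varepsilon\rceil$. Let $\Gamma$ be the set of $g\in\mathbb R^k$ such that $Ng\in\mathbb Z^k$ for some positive integer $N\le Q$.

**Proposition 4.8.** *For every $W$-stable cut $\alpha$, there exist an admissible set with gauge $\psi$ and a periodic function $c:\Gamma\to\mathbb R_+$ such that $\psi$ and*

$$\pi(r)=\inf_{g\in\Gamma}\{c(g)+\psi(r-g)\}$$

*form a cut-generating pair whose cut $\frac{1-\varepsilon}{1+\varepsilon}$-dominates $\alpha$.*

*Proof.* See Appendix A. □

**Remark 4.9.** Fill-in from the small group $G$ itself would not work. Take $k=1$, $f=1/2$ and $W=[-\rho,\rho]$, so that $\mu=1/(2\rho)$. For each odd $d\le\mu$, some stable pair gives coefficient zero to the integer column $1/d$. A one-row fill-in function is positive outside its group. So the order of a single group that serves all stable cuts must be divisible by every odd $d\le\mu$, and is exponential in $\mu$. For fixed $\varepsilon$, formula (11) needs a group of order only $O(\mu\log\mu)$.

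## 5 Lower bounds

For fixed $k$ and $\varepsilon$, the list in Theorem 4.2 has length $\exp\big(O(\mu^k\log^{k+1}\mu)\big)$ as $\mu$ grows. For $\varepsilon\le1/4$, the power $\mu^k$ cannot be lowered. This remains true if the list may depend on the tableau and only the conclusion of Corollary 4.3 is required.

**Proposition 5.1.** *Let $\mu$ be a positive integer, $d=2\mu$, $W=[-1/d,1/d]^k$ and $f=(\frac12,\dots,\frac12)$. Consider the tableau with one integer column for each element of $H=d^{-1}\mathbb Z^k/\mathbb Z^k$. Let $\mathcal L$ be a set of cuts such that every $s\ge0$ satisfying them has $\alpha^\top s\ge3/4$ for all $W$-stable $\alpha$. Then $\mathcal L$ has at least $\exp\big((d^k/4-1)/242\big)$ members.*

*Proof.* For $s\in\Sigma$, the number $\|f+Rs\|$ is either zero or at least 1. So every cut is $W$-stable.

Put $b=-f\in H$. Let $m$ be the number of pairs $\{u,b-u\}\subseteq H\setminus\{0,b\}$ with $u\ne b-u$. The equation $2u=b$ has no solution in $H$ if $d=2$, and at most $2^k$ solutions otherwise. Hence $m\ge d^k/4-1$. Since $\mathcal L$ is nonempty, we may assume that $m\ge1$.

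Form a set $A$ by choosing one element from each pair, uniformly and independently. No sum of at most two elements of $A$ equals $b$. So the vector $\alpha^A$ that equals $1/3$ on $A$ and 1 elsewhere is a cut. Let $s$ equal $11/(5m)$ on $A$ and zero elsewhere. Then $(\alpha^A)^\top s=11/15<3/4$, so $s$ must violate some member of $\mathcal L$.

Fix $\alpha\in\mathcal L$, and put $\beta_u=\min\{1,\alpha_u\}$. Validity gives $\beta_u+\beta_{b-u}\ge1$, so the average of $\beta$ over $A$ has expectation at least $1/2$. If $s$ violates $\alpha$, this average is below $5/11$. By Hoeffding's inequality, that event has probability at most $\exp(-2m/22^2)=\exp(-m/242)$. The union bound over $\mathcal L$ completes the proof. □

Neither the error $\varepsilon$ nor the exponent $k$ can be removed from Theorem 4.6.

**Proposition 5.2.** *Let $\nu$ be the 1-norm.*

(a) *It is NP-hard to find a cut at least as deep as every $W$-stable cut. This holds for $k=2$, $f=(\frac12,\frac12)$ and $W=[-\frac12,\frac12]^2$, that is, for the strengthened cuts from sets containing the unit square.*

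(b) *Under the Exponential Time Hypothesis, no algorithm with the guarantee of Theorem 4.6 runs in time $h(k)(\mu/\varepsilon)^{o(k)}L^{O(1)}$, for any function $h$, even when $W$ is a box.*

*Proof.* See Appendix B. □

Three limitations remain. For fixed $\mu$ and $\varepsilon\le1/4$, the logarithm of the best list length is determined only between $2^{\Omega(k)}$ and $k^{O(k)}$. Our results do not exploit bounds on the basic variables or upper bounds on the nonbasic ones. Lastly, the constants in (6) are large, and we have not tested (12)–(14) computationally.

## A Proof of Proposition 4.8

Take $\Phi\le\|\cdot\|$ from Proposition 3.1, and define

$$\psi_0(u)=\sup_{t>0}\frac{\max\{0,\Phi(tu)-3\theta\}}{t},\qquad c_0(u)=\sup_{t=1,2,\dots}\frac{\max\{0,\Phi(tu)-3\theta\}}{t}.$$

Then $\psi_0\le|\cdot|$ and $c_0\le\Phi$, and $c_0$ is periodic. By (5), $\psi_0(r^j)\le\alpha_j$ for $j\notin I$.

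Theorem 3.3, applied to the universal tableau, shows that $(\psi_0,c_0)/(1-\varepsilon)$ is stable. Put $c=c_0/(1-\varepsilon)$. By Proposition 2.1, there is an admissible set with gauge $\psi\le\psi_0/(1-\varepsilon)$ such that $(\psi,c)$ is a cut-generating pair.

Any number of units of an integer column $r$ can be replaced by the same number of units of the integer column $g$ and of the continuous column $r-g$. Hence $(\psi,\pi)$ is also a cut-generating pair.

Fix $j\in I$, and write $r=r^j$ and $a=\alpha_j$. It remains to find $g\in\Gamma$ with

$$c_0(g)+\psi_0(r-g)\le(1+\varepsilon)a.$$

Suppose first that $a>\theta/q^k$. Choose $g\in Q^{-1}\mathbb Z^k$ with

$$|r-g|\le\frac\mu Q\le\frac{\varepsilon\theta}{2q^k}\le\frac{\varepsilon a}2.$$

Then $c_0(g)\le\Phi(g)\le a+\varepsilon a/2$ and $\psi_0(r-g)\le\varepsilon a/2$, as required.

Now suppose that $a\le\theta/q^k$. Two of the points $0,r,\dots,q^kr$ lie within $\theta$ of the same element of $G$. So there exist $1\le N\le q^k$ and $z\in\mathbb Z^k$ such that $e=Nr-z$ has $|e|\le2\theta$. Put $g=z/N\in\Gamma$, so that $r-g=e/N$.

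For integers $0\le t<N$, we have

$$\Phi(tg)\le\Phi(tr)+|te/N|\le ta+2\theta\le3\theta.$$

Since $\Phi(tg)$ has period $N$ in $t$, it follows that $c_0(g)=0$.

For real $t>0$, let $m=\lfloor t/N\rfloor$.Ains point $te/N$ is congruent modulo $\mathbb Z^k$ to $mNr+(t/N-m)e$. Therefore

$$\Phi(te/N)\le mNa+2\theta\le ta+2\theta,$$

and so $\psi_0(r-g)\le a$. □

## B Proof of Proposition 5.2

Both parts use exact cover by 3-sets. An instance is a family of triples $S\subseteq\{0,\dots,3t-1\}$, and the question is whether $t$ of them partition this set. The problem is NP-complete [15]. Under the Exponential Time Hypothesis, there is a $\delta>0$ such that it cannot be solved in time $O(2^{\delta t})$ [19, 20].

All nonbasic variables below are integer. We write $\sigma=\sum_js_j$, and recall that the 1-norm depth of $\alpha$ is $1/\max_j\alpha_j$.

**Part (a).** Let $\tau=t+1$ and $B=2\tau+1$. Give each triple the number $a_S=\sum_{i\in S}B^i$, and add one more number $a_0=-\sum_{i<3t}B^i$. Then

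$$a^\top s=\sum_{i<3t}B^i\Big(\sum_{S\ni i}s_S-s_0\Big).$$

If $1\le\sigma\le\tau$, every expression in parentheses lies in $[-\tau,\tau]$. So $a^\top s=0$ forces all of them to vanish. In that case $\sigma=\tau s_0$, whence $s_0=1$ and $s$ describes an exact cover.

Put $\gamma=B^{-3t}/(2\tau)$, and take the columns

$$r^j=\Big(\frac1{2\tau}+\gamma a_j,\ \frac1{2\tau}-\gamma a_j\Big).$$

Their entries are positive. For the given $f$ and $W$,

$$1-\|f+Rs\|=2\min_{i=1,2}\operatorname{dist}\big((Rs)_i,\mathbb Z\big)\le\min\Big\{1,\ \frac\sigma\tau-2\gamma|a^\top s|\Big\}. \tag{15}$$

If an exact cover exists, it gives a vector $s$ with $\sigma=\tau$ and $Rs=(\frac12,\frac12)$. This vector solves (1)–(2), so every cut has depth at most $\tau$.

If no exact cover exists, then $|a^\top s|\ge1$ whenever $1\le\sigma\le\tau$. The right side of (15) is then at most $\sigma(1-2\gamma)/\tau$. For $\sigma>\tau$ it is at most $\sigma/(\tau+1)$, and for $\sigma=0$ it is zero. Hence the constant vector with entries

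$$\max\Big\{\frac{1-2\gamma}{\tau},\ \frac1{\tau+1}\Big\}$$

is $W$-stable, and its depth exceeds $\tau$. Comparing the depth of the returned cut with $\tau$ therefore decides the instance.

**Part (b).** Fix $k$, and let $\ell=\lceil3t/k\rceil$. An element of $H=2^{-\ell}\mathbb Z^k/\mathbb Z^k$ has $k\ell$ binary digits. Assign a different digit to each element of the ground set. Let the column $r^S\in H$ have ones in the three digits of $S$, and let $-f\in H$ have ones in all $3t$ assigned digits.

Take $W=[-2^{-\ell},2^{-\ell}]^k$ and $\mu=2^{\ell-1}$. As in Proposition 5.1, every cut is $W$-stable.

The number of ones is subadditive on $H$, with equality only when the two summands have no common one. Hence every solution has $\sigma\ge t$, and a solution with $\sigma=t$ exists if and only if there is an exact cover. So the largest depth of a cut is at most $t$ if an exact cover exists, and at least $t+1$ otherwise. With $\varepsilon=1/(t+2)$, the guarantee of Theorem 4.6 distinguishes these two cases.

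For each fixed $k$, the supposed algorithm takes time $2^{(3t/k)\,o(k)}$ times a polynomial in $t$. Choosing $k$ large enough makes this $O(2^{\delta t})$, a contradiction. □
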